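# Non-monotone fractional forward-backward systems on Riemannian manifolds: long-horizon limits of optimal solutions and oscillations caused by memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward system with Caputo derivatives of order $\beta\in(0,1)$ on a closed manifold. The controls are bounded, the cost is uniformly convex, and the coupling is regularizing and potential, but need not be monotone. Action-minimizing solutions exist for every horizon $T$, and we analyse them as $T\to\infty$. For quadratic cost, a large control bound and an initial law of finite entropy, the minimal action is $\lambda T+T^{1-\beta}(\min\mathcal E+o(1))$. Here $\mathcal E$ is an explicit nonlocal energy of curves of optimal stationary states, and the rescaled solutions accumulate at its minimizers. For general costs whose classical problem is strictly dissipative, and for $\beta$ near 1, the outcome depends on a cyclic inequality between the stationary states. If it holds in a strict form, the same limit theorem is valid. If it fails, optimal solutions oscillate during a positive fraction of the horizon. In an example on the circle, the turnpike property holds for $\beta=1$ and fails for every $\beta<1$.

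**Mathematics Subject Classification (2020):** 35R11, 49N80, 49J45, 35B40

**Key words:** fractional forward-backward systems on manifolds, potential mean-field games, turnpike property, $\Gamma$-convergence, cyclic monotonicity, fractional harmonic maps

## 1. Introduction

We describe the long-horizon behaviour of action-minimizing solutions of the system

$$
\begin{cases}
D^\beta_{0+*}m=\Delta m+\operatorname{div}\big(mH_p(x,\nabla u)\big), & m(0)=Y,\\
D^\beta_{T-*}u=\Delta u-H(x,\nabla u)+F(x,m(t)), & u(T)=Z,
\end{cases}\tag{1.1}
$$

on a closed Riemannian manifold $M$. Kolokoltsov and Troeva [KT] developed an abstract theory of such systems and proved well-posedness for small $T$.

Put $k(t)=t^{-\beta}/\Gamma(1-\beta)$ and $j=-k'$ for $t>0$, and $k=0$ for $t\le0$. With $m=Y$ before time $0$ and $u=Z$ after time $T$, the Caputo-Dzherbashyan derivatives are

$$
D^\beta_{0+*}m(t)=\int_0^\infty(m(t)-m(t-z))j(z)\,dz,\qquad
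D^\beta_{T-*}u(t)=\int_0^\infty(u(t)-u(t+z))j(z)\,dz .
$$

**Remark 1.1.** As $\beta\to1$, the operator $D^\beta_{T-*}$ tends to $-\partial_t$. The signs in (1.1) are chosen so that the limit is the usual system of mean-field games.

We assume that $F$ is the derivative of a potential $\mathcal F$ and is regularizing, and that $H$ comes from a uniformly convex cost $L$ with controls $|v|\le R$. Then (1.1) is the optimality system of an action. Its minimizers will be called *optimal solutions*, and its minimum is denoted by $V_T$.

Let $\lambda$ be the least stationary cost and $\mathcal S$ the set of stationary laws attaining it. Each $\mu\in\mathcal S$ has a stationary value function $u_\mu$. Without monotonicity, $\mathcal S$ may contain several points or a continuum. We ask whether optimal solutions stay near $\mathcal S$ and, if so, which of its points they choose. The results are as follows.

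1. Let $L=|v|^2/2$, let $R$ be large and let $Y$ have finite entropy. For every $\beta$, and with no nondegeneracy assumption, $V_T=\lambda T+T^{1-\beta}(\min\mathcal E+o(1))$. The functional $\mathcal E$ is defined on curves $\sigma:(0,1)\to\mathcal S$, and its main term is
$$\iint_{r<s}\mathrm{KL}(\sigma(r)|\sigma(s))\,j(s-r)\,dr\,ds,$$
where KL is the relative entropy. The curves $s\mapsto m(Ts)$ accumulate at minimizers of $\mathcal E$ (Theorem 5.1).

2. For general $L$, associate with a cycle $\mu_1,\dots,\mu_q,\mu_{q+1}=\mu_1$ in $\mathcal S$ the number
$$\Theta=\sum_{i=1}^q\langle\mu_i-\mu_{i+1},u_{\mu_{i+1}}\rangle .\tag{1.2}$$
Suppose the classical problem is strictly dissipative and $\Theta\ge c\sum\|\mu_i-\mu_{i+1}\|^2$ for all cycles, in a negative Sobolev norm. Then the analogous limit theorem holds for $\beta$ near 1 (Theorem 6.1).

3. If some cycle has $\Theta<0$, then for $\beta$ near 1 optimal solutions beat every stationary state and keep oscillating. When $q=2$ this happens for all $\beta<1$. Under strict dissipativity and for finite $\mathcal S$, the gain per unit time for $\beta$ near 1 lies between $e^{-C/(1-\beta)}$ and $e^{-c/(1-\beta)}$ (Theorem 7.1). No expansion in powers of $1-\beta$ detects it.

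4. When the limit theorem holds and $\mathcal S$ has two points, we minimize $\mathcal E$ explicitly. For an open set of boundary data, the population changes state once, at a computable fraction of the horizon (Theorem 8.1). We also construct a system that has the turnpike property for $\beta=1$ and oscillates for every $\beta<1$ (Theorem 8.2).

We make no claim about non-minimizing solutions of (1.1), or about the borderline between cases 2 and 3.

Section 2 collects facts from fractional calculus. Section 3 constructs optimal solutions for every $T$, and Section 4 introduces $\mathcal E$. Sections 5–7 prove the main theorems, and Section 8 treats explicit cases.

For $\beta=1$, the variational structure goes back to Lasry and Lions [LL], and the monotone long-time theory to [CLLP]. Non-monotone potential games were studied by Masoero [Ma] and by Cardaliaguet and Masoero [CM]. Non-stationary minimizers already occur in [Ma], and oscillating solutions in [Ci]. Our oscillations have a different origin, since they also occur when the classical problem is strictly dissipative.

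Time-fractional games, with a different placement of the fractional operators, were introduced by Camilli and De Maio [CD]. Tang and Camilli [TC] gave their variational formulation and raised the question of long-time behaviour. Ley, Topp and Yangari [LTY] treat large times for a single Caputo Hamilton-Jacobi equation, and [EJP] treats games that are fractional in space.

We use several known ideas: the convexity identity for memory kernels [Za], the appearance of Fisher information in the quadratic action [CGP], storage functions [Wi], and potentials of cyclically monotone sets [Ro]. The limit theorem is analogous to the strongly nonlocal regime of Savin and Valdinoci [SV]. The oscillations resemble the periodic ground states of Ising chains with competing interactions [GLL].

## 2. Preliminaries on fractional operators and the Mittag-Leffler functions

Put $\kappa=k(1)$, so that $\kappa\to0$ as $\beta\to1$. Direct integration gives

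$$
\int_1^\infty j=\int_0^1z^{2\beta}j\,dz=\kappa,\qquad
\int_a^b zj\,dz=\frac{\beta(b^{1-\beta}-a^{1-\beta})}{\Gamma(2-\beta)}\le2(b^{1-\beta}-a^{1-\beta}).\tag{2.1}
$$

Let $I^\beta$ denote convolution with $t_+^{\beta-1}/\Gamma(\beta)$. Let $g$ be bounded and measurable on $[0,T]$, with values in a separable Hilbert space. Put $y=y_0+I^\beta g$, and $y=y_0$ for $t\le0$. Then

$$\int_\delta^\infty(y(\cdot)-y(\cdot-z))j(z)\,dz\to g\quad\text{in }L^1(0,T)\text{ as }\delta\to0,\tag{2.2}$$

because the left side is the convolution of $g$ with an approximate identity [SKM, §6.1].

The kernel of $I^\beta$ differs from its shift by $z$ by $2z^\beta/\Gamma(1+\beta)$ in $L^1$. By Young's inequality,

$$\int_0^T\|y(t)-y(t-z)\|^2dt\le9z^{2\beta}\int_0^T\|g\|^2dt.\tag{2.3}$$

The kernel $K_{a,b}(s)=k(b-s)-k(a-s)$ has integral zero and $L^1$ norm $2(b-a)^{1-\beta}/\Gamma(2-\beta)$. Since $I^{1-\beta}I^\beta=I^1$,

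$$\int_a^bg\,dt=\int_{-\infty}^bK_{a,b}(s)y(s)\,ds,\qquad0\le a<b\le T.\tag{2.4}$$

Conversely, a bounded measurable $y$ that equals $y_0$ for $t\le0$ and satisfies (2.4) equals $y_0+I^\beta g$ almost everywhere.

Let $A$ generate a contraction semigroup, and let $G_\beta(r,\cdot)$ be the density of the $\beta$-stable subordinator at time $r$. Zolotarev's formula (see [KT, Section 2]) can be written as

$$P_A(t):=\beta t^{\beta-1}E_\beta'(t^\beta A)=\int_0^\infty G_\beta(r,t)e^{rA}dr.\tag{2.5}$$

The Laplace transform of $P_A$ is $(z^\beta-A)^{-1}$. Hence $k*P_A=E_\beta(t^\beta A)$, and $y=P_A*h$ solves $y=I^\beta(Ay+h)$ in the weak sense.

Finally, $y(t)=E_\beta(-t^\beta)$ is positive and decreasing, so $1-y=I^\beta y\ge t^\beta y$. Thus

$$E_\beta(-x)\le(1+x)^{-1},\qquad x\ge0.\tag{2.6}$$

## 3. Optimal solutions for arbitrary horizons

Let $M$ be a closed connected Riemannian manifold, with volume measure normalized to mass one. Let $\mathcal P$ be the set of probability measures on $M$. Fix an integer $n>\frac12\dim M+3$. We write $\|\cdot\|$ for the norm of the Hilbert space $B=H^{-n}(M)$, and $\|\cdot\|_*$ for the norm dual to $C^1(M)$. Both are dominated by the total variation norm, and both metrize the weak topology of the compact set $\mathcal P$.

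The following conditions are assumed throughout.

**Conditions (A).**

(i) The cost $L$ is smooth on $TM$ and uniformly convex in $v$, and $R>0$. We set
$$H(x,p)=\max_{|v|\le R}\{-p\cdot v-L(x,v)\}.$$

(ii) The map $F:(\mathcal P,\|\cdot\|_*)\to C^1(M)$ is Lipschitz, and
$$\mathcal F(m')-\mathcal F(m)=\int_0^1\langle m'-m,F(m+\epsilon(m'-m))\rangle\, d\epsilon .$$

(iii) $Y\in\mathcal P$ and $Z\in C^2(M)$.

Thus $H$ is Lipschitz in $p$, its maximizer $-H_p$ is locally Lipschitz, and

$$L(x,v)+p\cdot v+H(x,p)\ge c|v+H_p(x,p)|^2,\qquad|v|\le R.\tag{3.1}$$

All drifts below are Borel vector fields bounded by $R$. Put $A_v=\Delta+v\cdot\nabla$. The distributions $A_v^*m$, $m\in\mathcal P$, form a bounded subset of $B$. A continuous curve $m:[0,T]\to\mathcal P$ and a drift $v(t,x)$ form an *admissible pair* if

$$m=Y+I^\beta(A_v^*m).$$

By density, this identity can be tested against every $C^2$ function. The action and its minimum are

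$$
J_T(m,v)=\int_0^T\big[\langle m,L(\cdot,v)\rangle+\mathcal F(m)+k(T-t)\langle m,Z\rangle\big]dt,\qquad V_T=\inf J_T.
$$

For $\beta=1$, the integral of the last term is replaced by $\langle m(T),Z\rangle$. Constants $c,C>0$ never depend on $T$.

For a continuous time-independent drift $v$, the operator $A_v$ generates a Markov semigroup with a unique invariant law. By Doeblin's theorem, its adjoint has norm at most $C_0e^{-\gamma r}$ on measures of mass zero, in total variation, for some $\gamma>0$.

**Lemma 3.1.** *Let $0=t_0<t_1<\cdots$ be a locally finite partition. Suppose $v=v_i$ on $[t_i,t_{i+1})$, where $v_i$ is continuous and has invariant law $\mu_i$. Then there is an admissible pair $(m,v)$ with*

$$\|m(t)-\mu_i\|_{TV}\le C(1+t-t_i)^{-\beta},\qquad t_i\le t<t_{i+1}.\tag{3.2}$$

*The constant depends on $v_i$, but not on $\beta$ or the partition. Moreover, every continuous drift $v(t,x)$ belongs to an admissible pair.*

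*Proof.* Suppose $m$ is known on $(-\infty,t_i]$. On the next interval put

$$h(t)=\int_{-\infty}^{t_i}j(t-s)m(s)\,ds,\qquad m(t)=\int_{t_i}^tP_{A_{v_i}}(t-s)^*h(s)\,ds .$$

The measure $h(t)$ is positive and has mass $k(t-t_i)$. By (2.5), $m(t)\in\mathcal P$. Variation of constants gives

$$\int_{t_i}^tk(t-s)m(s)\,ds=\int_{t_i}^t(A_{v_i}^*m+h)\,ds .$$

This is (2.4) on $[t_i,t]$ with $g=A_v^*m$. Hence $m$ is admissible after a change on a null set.

If $h(s)$ is replaced by $k(s-t_i)\mu_i$, the formula for $m$ returns $\mu_i$. The difference of these two sources has mass zero and total variation at most $2k(s-t_i)$. By (2.5),

$$\|m(t)-\mu_i\|_{TV}\le2C_0E_\beta(-\gamma(t-t_i)^\beta),$$

and (2.6) gives (3.2).

A continuous drift is a uniform limit of drifts that are piecewise constant in time. Admissible curves are uniformly $\beta$-Hölder in $B$, so the last assertion follows from the Arzelà-Ascoli theorem. ∎

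**Theorem 3.1.** *For every $T>0$ and $\beta\in(0,1)$, the action has a minimizer. For each minimizer $(m,v)$, the backward equation in (1.1) has a mild solution $u\in C([0,T],C^1(M))$, and $v=-H_p(x,\nabla u)$ almost everywhere for $m(t)\,dt$. Thus $(m,u)$ solves (1.1), the forward equation being understood weakly.*

*Proof.* In the variables $(m,w)$, $w=mv$, the admissible set is convex. It is compact for uniform convergence of $m$ and weak convergence of $w\,dt$. The first term of the action equals

$$\sup_p\int_0^T\big(-\langle w,p\rangle-\langle m,H(\cdot,p)\rangle\big)dt,$$

where $p$ runs over continuous covector fields. It is therefore convex and lower semicontinuous, and a minimizer $(m,v)$ exists.

Put $f(t)=F(m(t))$. Differentiating along segments shows that $(m,v)$ also minimizes

$$J'(m',v')=\int_0^T\langle m',L(\cdot,v')+f+k(T-t)Z\rangle\, dt.$$

Write $P=P_\Delta$. The heat kernel gradient bound and (2.5) give $\|P(t)\|_{C\to C^1}\le C_Tt^{\beta/2-1}$. Since $H$ is Lipschitz in $p$, Picard iteration as in [KT, Theorems 4.2 and 9.1] gives a unique $u\in C([0,T],C^1(M))$ with

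$$u(t)=\int_t^TP(s-t)G(s)\,ds,\qquad G=f-H(\cdot,\nabla u)+k(T-\cdot)Z .$$

For every admissible $(m',v')$ and every $\psi\in C(M)$,

$$\langle m'(t),\psi\rangle=\langle Y,(k*P)(t)\psi\rangle+\int_0^t\langle m'(s),v'(s)\cdot\nabla P(t-s)\psi\rangle\, ds.$$

For eigenfunctions of $\Delta$ this is scalar variation of constants, and the general case follows by density. Take $\psi=G(t)$ and integrate in $t$. Fubini's theorem yields

$$J'(m',v')=\int_0^Tk(t)\langle Y,u(t)\rangle\, dt+\int_0^T\langle m',L(\cdot,v')+v'\cdot\nabla u+H(\cdot,\nabla u)\rangle\, dt.$$

The last integral is nonnegative. It vanishes for $v'=-H_p(\cdot,\nabla u)$, which belongs to an admissible pair by Lemma 3.1. Hence it vanishes for $(m,v)$, and (3.1) completes the proof. ∎

## 4. Stationary states and the limiting functional

Define

$$\lambda=\min\{\langle\mu,L(\cdot,v)\rangle+\mathcal F(\mu):\ \mu\in\mathcal P,\ A_v^*\mu=0\},\qquad
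\ell(m,v)=\langle m,L(\cdot,v)\rangle+\mathcal F(m)-\lambda .$$

By the compactness and lower semicontinuity used above, the set $\mathcal S$ of minimizing laws is nonempty and compact.

We use the standard solvability of the uniformly elliptic ergodic problem (see, for example, [AL]). For each $\mu$ there is a unique pair $(c_\mu,u_\mu)\in\mathbb R\times C^2(M)$, with $u_\mu$ of mean zero, such that

$$\Delta u_\mu-H(x,\nabla u_\mu)+F(x,\mu)=c_\mu .$$

Schauder estimates and uniqueness make $\mu\mapsto u_\mu$ continuous into $C^2(M)$. Put $v_\mu=-H_p(\cdot,\nabla u_\mu)$.

**Lemma 4.1.** *Each $\mu\in\mathcal S$ is the invariant law of $v_\mu$. For all $m\in\mathcal P$ and all drifts $v$,*

$$\ell(m,v)=-\langle A_v^*m,u_\mu\rangle+\langle m,L(\cdot,v)+v\cdot\nabla u_\mu+H(\cdot,\nabla u_\mu)\rangle+O(\|m-\mu\|_*^2).\tag{4.1}$$

*Proof.* An optimal stationary pair $(\mu,v)$ minimizes $\langle\mu',L(\cdot,v')+F(\mu)\rangle$ among stationary pairs. By the ergodic equation, this quantity equals

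$$c_\mu+\langle\mu',L(\cdot,v')+v'\cdot\nabla u_\mu+H(\cdot,\nabla u_\mu)\rangle.$$

Its minimum is $c_\mu$, attained by $v_\mu$ and its invariant law. Therefore $v=v_\mu$ almost everywhere for $\mu$, and $\lambda=c_\mu+\mathcal F(\mu)-\langle\mu,F(\mu)\rangle$. The ergodic equation now gives (4.1), with remainder $\mathcal F(m)-\mathcal F(\mu)-\langle m-\mu,F(\mu)\rangle$. ∎

For $m\in\mathcal P$ and $\nu\in\mathcal S$, put $\theta(m,\nu)=\langle m-\nu,u_\nu\rangle$. A continuous function $\varphi$ on $\mathcal S$ will be called an *entropy* if

$$d(\mu,\nu):=\varphi(\mu)-\varphi(\nu)+\theta(\mu,\nu)\ge0\qquad(\mu,\nu\in\mathcal S).$$

An entropy can exist only if all the sums (1.2) are nonnegative. Given one, define for measurable $\sigma:(0,1)\to\mathcal S$

$$
\begin{aligned}
\mathcal E(\sigma)={}&\iint_{0<r<s<1}d(\sigma(r),\sigma(s))j(s-r)\,dr\,ds\\
&+\int_0^1k(s)\big[\theta(Y,\sigma)-\varphi(\sigma)\big]ds+\int_0^1k(1-s)\big[\varphi(\sigma)+\langle\sigma,Z\rangle\big]ds .
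\end{aligned}\tag{4.2}
$$

With $\sigma=Y$ at negative times, we have

$$\mathcal E(\sigma)=\lim_{\delta\to0}\int_0^1\!\int_\delta^\infty\theta(\sigma(s-z),\sigma(s))j(z)\,dz\,ds+\int_0^1k(1-s)\langle\sigma,Z\rangle\, ds.\tag{4.3}$$

To see this, note that for bounded $\chi$,

$$\iint_{0<r<s-\delta,\ s<1}(\chi(r)-\chi(s))j(s-r)\,dr\,ds=\int_0^1\big[k(s\vee\delta)-k((1-s)\vee\delta)\big]\chi(s)\,ds.\tag{4.4}$$

Apply this to $\chi=\varphi(\sigma)$ and use monotone convergence for the term containing $d$. In particular, $\mathcal E$ does not depend on the choice of entropy.

Curves on $(0,1)$ are said to converge if they converge in measure with values in $\mathcal P$. We say that **the nonlocal limit holds** if an entropy exists and the following two statements are true.

**(a)** Let $T\to\infty$ along a sequence, and let $J_T(m_T,v_T)\le\lambda T+O(T^{1-\beta})$. Then, along a subsequence, $m_T(T\cdot)$ converges to a curve $\sigma$ with values in $\mathcal S$, and
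$$\liminf T^{\beta-1}(J_T(m_T,v_T)-\lambda T)\ge\mathcal E(\sigma).$$

**(b)** Whenever $\mathcal E(\sigma)<\infty$, there are admissible pairs with $m_T(T\cdot)\to\sigma$ and $T^{\beta-1}(J_T(m_T,v_T)-\lambda T)\to\mathcal E(\sigma)$.

**Theorem 4.1.** *If the nonlocal limit holds, then $\mathcal E$ attains its minimum and*

$$V_T=\lambda T+T^{1-\beta}(\min\mathcal E+o(1)).$$

*Every sequence of optimal solutions with $T\to\infty$ has a subsequence along which $m_T(T\cdot)$ converges to a minimizer $\sigma$ of $\mathcal E$, and*

$$\frac1T\int_0^T\big\langle m_T(t),|v_T(t)-v_{\sigma(t/T)}|^2\big\rangle\, dt\to0.$$

*Proof.* Constant curves have finite energy. By (b), $\limsup T^{\beta-1}(V_T-\lambda T)\le\inf\mathcal E$. Applying (a) to optimal solutions proves everything except the last limit.

Let $\sigma'$ be a step curve in $\mathcal S$, and integrate (4.1) with $\mu=\sigma'(t/T)$. The left side contributes $O(T^{1-\beta})$. So does the first term on the right, by (2.4). Hence (3.1) gives

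$$\limsup\frac1T\int_0^T\langle m_T,|v_T-v_{\sigma'(t/T)}|^2\rangle\, dt\le C\int_0^1\|\sigma-\sigma'\|_*^2\,ds.$$

Now let $\sigma'\to\sigma$ and use the continuity of $\mu\mapsto v_\mu$. ∎

The next two lemmas serve both limit theorems.

**Lemma 4.2.** *Suppose an entropy exists with $c\rho^2\le d\le C\rho^2$, where the metric $\rho$ induces the topology of $\mathcal S$. Then (b) holds.*

*Proof.* First let $\sigma$ be a step curve, equal to $\mu_i$ on $[s_i,s_{i+1})$. Take $v_T(t)=v_{\sigma(t/T)}$, and take $m_T$ from Lemma 3.1. By (3.2), $m_T(T\cdot)\to\sigma$ almost everywhere. The middle term of (4.1) vanishes, so (2.4) gives

$$T^{\beta-1}\int_0^T\ell\,dt=-\sum_i\Big\langle\int K_{s_i,s_{i+1}}(r)m_T(Tr)\,dr,\ u_{\mu_i}\Big\rangle+O\Big(T^{\beta-1}\int_0^T(1+t)^{-2\beta}dt\Big).$$

The error tends to zero, and we may pass to the limit in the sum by dominated convergence. Since $\int K_{a,b}=0$, a curve equal to $\nu$ on $(a,b)$ satisfies

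$$-\Big\langle\int K_{a,b}\,\sigma,\ u_\nu\Big\rangle=\int_a^b\!\int_0^\infty\theta(\sigma(s-z),\nu)j(z)\,dz\,ds.\tag{4.5}$$

Together with (4.3), this proves (b) for step curves.

Now let $\mathcal E(\sigma)<\infty$. Then

$$\eta(\delta):=\iint_{|s-r|<\delta}\rho(\sigma(r),\sigma(s))^2|s-r|^{-1-\beta}dr\,ds\to0\qquad(\delta\to0).$$

Divide $(0,1)$ into $N$ equal intervals $I$. Put $\sigma_N=\sigma(s_I)$ on $I$, with $s_I\in I$ chosen so that $\int_I\rho(\sigma(s),\sigma(s_I))^2ds$ is at most its mean over $s_I$. The error $e_N=\rho(\sigma_N,\sigma)$ then satisfies

$$\int_0^1 e_N^2\le N^{-\beta}\eta(1/N).$$

We estimate the energy of $\sigma_N$ near the diagonal, using

$$\rho(\sigma_N(r),\sigma_N(s))^2\le3\big[\rho(\sigma(r),\sigma(s))^2+e_N(r)^2+e_N(s)^2\big].$$

The region $1/N\le|s-r|<\delta$ contributes at most $C(\eta(\delta)+\eta(1/N))$. In the region $|s-r|<1/N$, only adjacent intervals $I,I'$ contribute. Since $\beta<1$, their total contribution is at most

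$$CN^{1+\beta}\sum\int_I\int_{I'}\rho(\sigma_N(r),\sigma_N(s))^2\,dr\,ds\le C\eta(2/N).$$

The part with $|s-r|\ge\delta$ and the single integrals in (4.2) converge by dominated convergence. Thus $\mathcal E(\sigma_N)\to\mathcal E(\sigma)$, and a diagonal argument proves (b). ∎

**Lemma 4.3.** *Let $T\to\infty$ along a sequence, and let $\sigma_T:(0,1)\to\mathcal P$ satisfy*

$$\iint_{s-r>1/T}\|\sigma_T(s)-\sigma_T(r)\|^2(s-r)^{-1-\beta}dr\,ds\le C.$$

*Then a subsequence converges.*

*Proof.* Let $\Pi_N$ denote averaging over $N$ equal intervals. Then

$$\int_0^1\|\sigma_T-\Pi_N\sigma_T\|^2\le N\sum_I\int_I\int_I\|\sigma_T(s)-\sigma_T(r)\|^2\le CN^{-\beta}+CN/T.$$

For fixed $N$, the curves $\Pi_N\sigma_T$ lie in the compact set $\mathcal P^N$. A diagonal subsequence is therefore Cauchy in $L^2((0,1),B)$. ∎

## 5. Forward-backward systems with quadratic cost

Write

$$\mathrm{Ent}(m)=\int m\log m,\qquad\mathrm{KL}(m|m')=\int m\log\frac m{m'},\qquad\mathrm{Fi}(m)=4\int|\nabla\sqrt m|^2,$$

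with their usual extensions to probability measures. These functionals are nonnegative and weakly lower semicontinuous, KL jointly in its two arguments. Put $\mathcal G=\frac12\mathrm{Fi}+\mathcal F$.

**Theorem 5.1.** *Let Conditions (A) hold with $L=|v|^2/2$ and $\mathrm{Ent}(Y)<\infty$. There is $R_0$, depending only on $M$ and $\sup|F|$, such that for $R\ge R_0$ the nonlocal limit holds for every $\beta\in(0,1)$. Moreover, $\lambda=\min\mathcal G$, $\mathcal S=\operatorname{argmin}\mathcal G$, and*

$$
\begin{aligned}
\mathcal E(\sigma)={}&\iint_{r<s}\mathrm{KL}(\sigma(r)|\sigma(s))j(s-r)\,dr\,ds\\
&+\int_0^1k(s)\big[\mathrm{KL}(Y|\sigma)-\mathrm{Ent}(Y)\big]ds+\int_0^1k(1-s)\big[\mathrm{Ent}(\sigma)+\langle\sigma,Z\rangle\big]ds.
\end{aligned}\tag{5.1}
$$

*Proof.* **Step 1: a regularized inequality.** Choose $K\ge0$ with $\mathrm{Ric}\ge-K$. The Bakry-Émery estimate [BGL, Theorem 3.2.3] states that $|\nabla e^{\epsilon\Delta}f|^2\le e^{2K\epsilon}e^{\epsilon\Delta}|\nabla f|^2$.

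For $m\in\mathcal P$, put $m_\epsilon=e^{\epsilon\Delta}m$ and $\psi=e^{\epsilon\Delta}\log m_\epsilon$. Then

$$\langle m,\Delta\psi\rangle=-\mathrm{Fi}(m_\epsilon),\qquad\langle m,|\nabla\psi|^2\rangle\le e^{2K\epsilon}\mathrm{Fi}(m_\epsilon).$$

Young's inequality applied to $v\cdot\nabla\psi$ gives

$$\tfrac12e^{2K\epsilon}\langle m,|v|^2\rangle\ge\tfrac12\mathrm{Fi}(m_\epsilon)+\langle e^{\epsilon\Delta}A_v^*m,\log m_\epsilon\rangle.\tag{5.2}$$

**Step 2: the stationary states.** Letting $\epsilon\to0$ in (5.2) shows that every stationary pair $(\mu,v)$ costs at least $\mathcal G(\mu)$.

Let $\mu$ minimize $\mathcal G$. Since Fi is convex, $\mu$ also minimizes $\frac12\mathrm{Fi}+\langle\cdot,F(\mu)\rangle$. Hence $\sqrt\mu$ is the positive ground state of $-2\Delta+F(\mu)$. The Harnack inequality and the elliptic gradient estimate give $|\nabla\log\mu|\le R_0$.

For $R\ge R_0$, the drift $\nabla\log\mu$ is allowed and costs exactly $\mathcal G(\mu)$. This identifies $\lambda$ and $\mathcal S$. The ground state equation also gives $u_\mu=-\log\mu+\text{const}$.

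It follows that $\varphi=\mathrm{Ent}$ is an entropy, that $d=\mathrm{KL}$, and that (4.2) becomes (5.1). The densities in $\mathcal S$ are equi-Lipschitz and are bounded above and away from zero. So $d$ is comparable to the squared $L^2(M)$ distance, and Lemma 4.2 proves (b).

**Step 3: the lower bound.** Let $(m,v)$ be admissible. Then $m_\epsilon=Y_\epsilon+I^\beta g_\epsilon$, where $g_\epsilon=e^{\epsilon\Delta}A_v^*m$. For fixed $\epsilon$, both $g_\epsilon$ and $\log m_\epsilon$ are bounded. We have the identity

$$\langle m_\epsilon(t)-m_\epsilon(s),\log m_\epsilon(t)\rangle=\mathrm{Ent}(m_\epsilon(t))-\mathrm{Ent}(m_\epsilon(s))+\mathrm{KL}(m_\epsilon(s)|m_\epsilon(t)).$$

Multiply by $j(t-s)$ and integrate over $0<t<T$, $s<t-\delta$. Letting $\delta\to0$ and using (2.2), we obtain

$$
\begin{aligned}
\int_0^T\langle g_\epsilon,\log m_\epsilon\rangle\, dt={}&\int_0^Tk(T-t)\big[\mathrm{Ent}(m_\epsilon)-\mathrm{Ent}(Y_\epsilon)\big]dt+\int_0^Tk(t)\,\mathrm{KL}(Y_\epsilon|m_\epsilon)\,dt\\
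&+\iint_{0<s<t<T}\mathrm{KL}(m_\epsilon(s)|m_\epsilon(t))j(t-s)\,ds\,dt.
\end{aligned}
$$

Insert this in the time integral of (5.2). Use $\mathrm{Ent}(Y_\epsilon)\le\mathrm{Ent}(Y)$, and let $\epsilon\to0$ by Fatou's lemma. With $\sigma_T=m(T\cdot)$, the result is

$$T^{\beta-1}(J_T-\lambda T)\ge T^\beta\int_0^1(\mathcal G(\sigma_T)-\lambda)\,ds+\widetilde{\mathcal E}(\sigma_T).\tag{5.3}$$

Here $\widetilde{\mathcal E}$ is the expression (5.1) evaluated on curves in $\mathcal P$.

Suppose the left side of (5.3) is bounded above. The single integrals in (5.1) are bounded below, so the double integral is bounded. Pinsker's inequality and Lemma 4.3 give a subsequence converging almost everywhere to some $\sigma$. Also $\int(\mathcal G(\sigma_T)-\lambda)\,ds=O(T^{-\beta})$, so $\sigma\in\mathcal S$ almost everywhere. Fatou's lemma gives $\liminf\widetilde{\mathcal E}(\sigma_T)\ge\mathcal E(\sigma)$, which proves (a). ∎

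## 6. Strictly dissipative systems

For general costs we assume a strict form of the dissipativity used in classical turnpike theory. It does not involve $\beta$.

**Condition (D).** There is $\Phi\in C^1(B)$, with $\Phi':B\to H^n(M)$ Lipschitz on $\mathcal P$, such that for all $m\in\mathcal P$ and all drifts $v$,

$$\ell(m,v)\ge\langle A_v^*m,\Phi'(m)\rangle+c\big(\operatorname{dist}(m,\mathcal S)^2+\|A_v^*m\|^2\big).$$

The distance is taken in $B$.

For $\beta=1$, the first term on the right is $\frac d{dt}\Phi(m)$. Moreover $V_T\le\lambda T+C$, by (4.1) and exponential mixing for a fixed drift $v_\mu$. Thus classical optimal solutions have the turnpike property

$$\int_0^T\big(\operatorname{dist}(m,\mathcal S)^2+\|\dot m\|^2\big)dt\le C.\tag{6.1}$$

**Condition (S).** There is $c>0$ such that every cycle in $\mathcal S$ satisfies $\Theta\ge c\sum_i\|\mu_i-\mu_{i+1}\|^2$.

For finite $\mathcal S$, this just says that $\Theta>0$ for every cycle of two or more distinct states.

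**Theorem 6.1.** *Under Conditions (A), (D) and (S), there is $\beta_0<1$ such that the nonlocal limit holds for all $\beta\in(\beta_0,1)$. If $\Phi$ is convex on $\mathcal P$, one can take $\beta_0=0$.*

*Proof.* The constants in Steps 1–3 do not depend on $\beta$. Put $U=-\Phi'$.

**Step 1: the entropy.** Let $\mu\in\mathcal S$. Apply (D) and (4.1) with $v=v_\mu$ and $m=\mu+\epsilon(\delta_x-\mu)$. Since $A_v^*m=\epsilon A_v^*\delta_x$, we get

$$\epsilon A_{v_\mu}(U(\mu)-u_\mu)(x)\ge-C\epsilon^2.$$

Hence $U(\mu)-u_\mu$ is a subsolution on a closed manifold, and is constant by the strong maximum principle. Additive constants do not affect $\theta$, so in this proof we take $u_\mu=U(\mu)$.

Fix $\mu_0\in\mathcal S$. With $c$ from (S), let $\varphi(\nu)$ be the infimum of

$$\sum_i\big[\theta(\nu_i,\nu_{i+1})-c\|\nu_i-\nu_{i+1}\|^2\big]$$

over finite chains in $\mathcal S$ from $\mu_0$ to $\nu$. Closing the chain and using (S) shows that $\varphi$ is finite. Appending one step gives $\varphi(\nu)-\varphi(\mu)\le\theta(\mu,\nu)-c\|\mu-\nu\|^2$. Thus $\varphi$ is Lipschitz, and

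$$c\|\mu-\nu\|^2\le d(\mu,\nu)\le d(\mu,\nu)+d(\nu,\mu)=\langle\mu-\nu,U(\nu)-U(\mu)\rangle\le C\|\mu-\nu\|^2.$$

Lemma 4.2 proves (b).

**Step 2: short delays.** Let $(m,v)$ be admissible and $g=A_v^*m$. Choose measurably a point $\pi_t\in\mathcal S$ nearest to $m_t=m(t)$, and put $e_t=\|m_t-\pi_t\|$. Define

$$X=\int_0^T(e_t^2+\|g_t\|^2)\,dt,\qquad W(z)=\int_0^T\|m_t-m_{t-z}\|^2dt,\qquad Q(z)=\int_0^T\langle m_{t-z}-m_t,U(m_t)\rangle\, dt.$$

By (D) and (2.2),

$$\int_0^T\ell\,dt\ge cX+\lim_{\delta\to0}\int_\delta^\infty Q(z)j(z)\,dz.\tag{6.2}$$

Taylor's formula bounds the integrand of $Q$ below by $\Phi(m_t)-\Phi(m_{t-z})-C\|m_t-m_{t-z}\|^2$. The first two terms telescope, so

$$Q(z)\ge-Cz-CW(z),\qquad z>0.\tag{6.3}$$

By (2.1) and (2.3), the delays $z\le1$ contribute at least $-C-C\kappa X$ to (6.2).

**Step 3: long delays.** Here we telescope a different quantity, namely the bounded function

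$$\phi_t=\varphi(\pi_t)-\langle m_t-\pi_t,U(\pi_t)\rangle.$$

For $0<s<t<T$, direct expansion gives

$$
\begin{aligned}
\langle m_s-m_t,U(m_t)\rangle+\phi_s-\phi_t={}&d(\pi_s,\pi_t)+\langle m_s-\pi_s,U(\pi_t)-U(\pi_s)\rangle\\
&+\langle m_s-m_t,U(m_t)-U(\pi_t)\rangle .
\end{aligned}
$$

The last two terms are bounded in absolute value by $C(e_s+e_t)(\|\pi_s-\pi_t\|+e_s+e_t)$. By Step 1 and Young's inequality, the right side is at least $c\|m_s-m_t\|^2-C(e_s^2+e_t^2)$.

Put $s=t-z$ and integrate. The times $t<z$ and the telescoping terms contribute $O(z)$. Hence

$$Q(z)\ge cW(z)-Cz-CX.\tag{6.4}$$

Use (6.4) for $1<z<\zeta$. By (2.1), the total loss proportional to $X$ in Steps 2 and 3 is at most $C\kappa X$. For $\beta$ near 1 it is absorbed by the first term of (6.2). Thus, for every $\zeta\ge1$,

$$\int_0^T\ell\,dt\ge cX+c\int_1^\zeta Wj\,dz+\int_\zeta^\infty Qj\,dz-C\zeta^{1-\beta}.\tag{6.5}$$

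If $\Phi$ is convex, (6.3) improves to $Q(z)\ge-Cz$. Use this bound for $z\le1$. For $z>1$, use its convex combination with (6.4), giving (6.4) a small fixed weight. This proves (6.5) for every $\beta$.

**Step 4: passage to the limit.** Fix such a $\beta$ and a sequence as in (a). Since $|Q|\le CT$, the choice $\zeta=T$ gives

$$X+\int_1^TWj\,dz=O(T^{1-\beta}).$$

By Lemma 4.3, a subsequence of $m_T(T\cdot)$ converges almost everywhere to some $\sigma$. The bound on $X$ forces $\sigma\in\mathcal S$.

Now take $\zeta=\delta T$. Dominated convergence gives

$$\liminf T^{\beta-1}\int_0^T\ell\,dt\ge\int_0^1\!\int_\delta^\infty\theta(\sigma(s-z),\sigma(s))j(z)\,dz\,ds-C\delta^{1-\beta}.$$

The rescaled term containing $Z$ also converges. Letting $\delta\to0$ and using (4.3) proves (a). ∎

## 7. Oscillations caused by memory

The oscillation of $m$ on an interval is the diameter of its image in the norm $\|\cdot\|_*$.

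**Theorem 7.1.** *Let Conditions (A) hold, and suppose a cycle $\mu_1,\dots,\mu_q$ in $\mathcal S$ has $\Theta<0$.*

*(i) There is $\beta_1<1$, with $\beta_1=0$ if $q=2$, such that for each $\beta\in(\beta_1,1)$,*
$$\limsup_{T\to\infty}V_T/T<\lambda .$$
*Moreover, there are $h,\delta>0$, depending on $\beta$, with the following property. For all large $T$, every optimal solution has oscillation at least $\delta$ on at least $\delta T$ of the intervals $[ih,(i+1)h]\subset[0,T]$.*

*(ii) If in addition (D) holds and $\mathcal S$ is finite, then for $\beta$ near 1 all limit points of $\lambda-V_T/T$ as $T\to\infty$ lie in $[e^{-C/(1-\beta)},e^{-c/(1-\beta)}]$, with $c,C$ independent of $\beta$.*

*Proof.* **Step 1: a periodic competitor.** Let $\sigma:\mathbb R\to\mathcal S$ equal $\mu_i$ on $[i,i+1)$, with indices taken modulo $q$. Put

$$\Theta_\beta=\int_0^\infty j(z)\int_0^q\theta(\sigma(s-z),\sigma(s))\,ds\,dz.$$

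The inner integral is bounded, and equals $z\Theta$ for $z\le1$. By (2.1),

$$\Theta_\beta=\frac{\beta\,\Theta}{\Gamma(2-\beta)}+O(\kappa)\to\Theta\qquad(\beta\to1).$$

If $q=2$, the inner integral equals $\Theta\operatorname{dist}(z,2\mathbb Z)$, so $\Theta_\beta<0$ for all $\beta$.

For $\tau\ge1$, take $v(t)=v_{\sigma(t/\tau)}$ and take $m$ from Lemma 3.1. Put

$$\omega(\tau)=\int_0^\tau(1+t)^{-2\beta}dt,\qquad K_i=K_{i\tau,(i+1)\tau}.$$

By (4.1), (3.2) and (2.4), uniformly in $\beta$ and $i$,

$$\int_{i\tau}^{(i+1)\tau}\ell\,dt=-\Big\langle\int K_i\,m,\ u_{\mu_i}\Big\rangle+O(\omega(\tau)).$$

We replace $m$ by $\sigma(\cdot/\tau)$ on the right and estimate the error by (3.2).

- The intervals numbered $i$ and $i-1$ each contribute at most
$$C\int_0^\tau k(\tau-t)t^{-\beta}dt=C\frac{\Gamma(1-\beta)}{\Gamma(2-2\beta)}\tau^{1-2\beta}\le C\tau^{1-2\beta}.$$
- On the interval numbered $i-1-N\ge0$, with $N\ge1$, we have $|K_i|\le\tau j(N\tau)$. Together these intervals contribute at most
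$$C\sum_{N\ge1}\tau j(N\tau)\frac{\tau^{1-\beta}}{1-\beta}\le C\tau^{1-2\beta}.$$
- Negative times contribute at most $C\int_{i\tau}^{(i+1)\tau}k$, which tends to zero as $i\to\infty$.

All these constants are independent of $\beta$, and $\tau^{1-2\beta}\le4\omega(\tau)$. The term containing $Z$ is $O(T^{1-\beta})$. Summing over periods and using (4.5), we obtain

$$\limsup_{T\to\infty}\frac{V_T}T\le\lambda+\frac{\tau^{1-\beta}\Theta_\beta+C\omega(\tau)}{q\tau}.\tag{7.1}$$

Since $\omega(\tau)=o(\tau^{1-\beta})$, the right side is below $\lambda$ for large $\tau$ whenever $\Theta_\beta<0$.

**Step 2: optimal solutions oscillate.** On an interval $I$ of length $h$, let $\bar m$ and $\bar m\bar v$ be the time averages of $m$ and $mv$. By (2.4), $\|A_{\bar v}^*\bar m\|\le Ch^{-\beta}$.

By compactness, lower semicontinuity and the definition of $\lambda$, this implies $\ell(\bar m,\bar v)\ge-\epsilon(h)$. Here $\epsilon(h)\to0$ as $h\to\infty$, uniformly over admissible pairs. Jensen's inequality and the Lipschitz continuity of $\mathcal F$ give

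$$\frac1h\int_I\ell\,dt\ge-\epsilon(h)-C\operatorname{osc}_Im.$$

Choose $\eta>0$ with $\limsup V_T/T\le\lambda-3\eta$, and then $h$ with $\epsilon(h)\le\eta$. Summing over the intervals shows that, for large $T$, every optimal solution satisfies

$$\frac hT\sum_I\operatorname{osc}_Im\ge\frac\eta C.$$

Each oscillation is at most 2, so (i) follows.

**Step 3: the size of the gain.** For $\beta$ near 1, we have $\Theta_\beta\le\Theta/2$ and $\omega(\tau)\le2$. In (7.1), take $\tau^{1-\beta}$ equal to a constant so large that the numerator is at most $-1$. The gain is then at least $1/(q\tau)\ge e^{-C/(1-\beta)}$.

For the opposite bound we use (6.2) and (6.3), which required only (D). Let $N(z)$ be the measure of $\{t\in[z,T]:\pi_t\ne\pi_{t-z}\}$. This function is subadditive. Since $\mathcal S$ is finite, (2.3) gives

$$N(z)\le C(W(z)+X)\le CX,\qquad z\le1.$$

Therefore $N(z)\le CzX$ for $z\ge1$, and

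$$W(z)\le C(z+N(z)+X)\le Cz(1+X),\qquad z\ge1.$$

Use (6.3) for $z<\zeta$ and $|Q|\le CT$ for $z>\zeta$. By (2.1),

$$\int_0^T\ell\,dt\ge cX-C-C\kappa X-C(\zeta^{1-\beta}-1)(1+X)-CT\kappa\zeta^{-\beta}.$$

Take $\zeta^{1-\beta}=1+\eta_0$, with $\eta_0>0$ small and fixed. For $\beta$ near 1, the terms containing $X$ have a nonnegative sum. Hence

$$\limsup_{T\to\infty}(\lambda-V_T/T)\le C\kappa(1+\eta_0)^{-\beta/(1-\beta)}\le e^{-c/(1-\beta)}.\qquad∎$$

## 8. Systems with two stationary states and examples

Let $\mathcal S=\{\mu_1,\mu_2\}$, and write $u_i=u_{\mu_i}$. Put

$$\Theta=\langle\mu_1-\mu_2,u_2-u_1\rangle,\qquad p_0=\langle Y-\mu_1,u_2-u_1\rangle,\qquad p_1=\langle\mu_1-\mu_2,Z-u_2\rangle.$$

**Theorem 8.1.** *Suppose $\mathcal S=\{\mu_1,\mu_2\}$, and that Theorem 5.1 or Theorem 6.1 applies for the given $\beta$, so that $\Theta>0$. For optimal solutions, $m_T(T\cdot)$ has the following limit as $T\to\infty$.*

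*(i) If $p_0,p_1>0$, the limit is $\mu_1$ on $(0,s_*)$ and $\mu_2$ on $(s_*,1)$, where*
$$s_*=\frac{p_0^{1/\beta}}{p_0^{1/\beta}+p_1^{1/\beta}}.$$

*(ii) If $p_0,p_1<-\Theta$, the same holds with the two states exchanged and $p_i$ replaced by $-\Theta-p_i$.*

*(iii) In the remaining cases, the limit is the constant $\mu_1$ if $p_0>p_1$, and the constant $\mu_2$ if $p_0<p_1$.*

*Proof.* By Theorem 4.1, it suffices to show that the stated curve is the only minimizer of $\mathcal E$. Since $\mathcal E$ does not depend on the entropy, choose $\varphi$ with $d(\mu_1,\mu_2)=0$ and $d(\mu_2,\mu_1)=\Theta$. Let $\chi$ be the indicator of $\{\sigma=\mu_1\}$. Then $\mathcal E(\sigma)-\mathcal E(\mu_2)$ equals

$$\mathcal E_{p_0,p_1}(\chi)=\Theta\iint_{r<s}(1-\chi(r))\chi(s)j(s-r)\,dr\,ds+\int_0^1\big[p_1k(1-s)-p_0k(s)\big]\chi(s)\,ds.$$

In case (i), the bracket is negative exactly on $(0,s_*)$. The indicator of this interval is the unique minimizer of the second term, and it makes the first term vanish. This proves (i). Exchanging the states replaces $p_i$ by $-\Theta-p_i$, which proves (ii).

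For (iii), by symmetry we may assume $p_0<p_1$. Then there is $p\in[p_0,p_1]\cap[-\Theta,0]$. Clearly $\mathcal E_{0,0}\ge0$. By (4.4),

$$\mathcal E_{-\Theta,-\Theta}(\chi)=\Theta\iint_{r<s}\chi(r)(1-\chi(s))j(s-r)\,dr\,ds\ge0.$$

Taking a convex combination gives $\mathcal E_{p,p}\ge0$. Therefore

$$\mathcal E_{p_0,p_1}(\chi)\ge\int_0^1\big[(p_1-p)k(1-s)+(p-p_0)k(s)\big]\chi(s)\,ds,$$

which is positive unless $\chi=0$. ∎

We next show that both alternatives of Sections 6 and 7 occur under Condition (D).

**Lemma 8.1.** *Let $L=\frac12|v-b|^2$, where $b$ is a smooth vector field. Let $u_1,\dots,u_q$ be smooth functions such that the drifts $v_i=b-\nabla u_i$ have distinct invariant laws $\mu_i$. For large $R$, there is a potential $\mathcal F$ satisfying (A) and (D), with $\mathcal S=\{\mu_1,\dots,\mu_q\}$ and $u_{\mu_i}=u_i+\mathrm{const}$.*

*Proof.* Choose $\Phi$ to be a smooth function of finitely many smooth moments of $m$, equal to $-\langle m,u_i\rangle$ near each $\mu_i$. Put $U=-\Phi'$, and take $R>\sup_{m\in\mathcal P}\|b-\nabla U(m)\|_\infty$. Define

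$$\Lambda(m)=\prod_i\|m-\mu_i\|^2_{H^{2-n}},\qquad\mathcal F(m)=\big\langle m,\tfrac12|\nabla U(m)|^2-b\cdot\nabla U(m)-\Delta U(m)\big\rangle+\Lambda(m).$$

Condition (A)(ii) holds because $H^{n-2}\subset C^1$. Completing the square gives

$$\langle m,L(\cdot,v)\rangle+\mathcal F(m)-\langle A_v^*m,\Phi'(m)\rangle=\tfrac12\langle m,|v-b+\nabla U(m)|^2\rangle+\Lambda(m).$$

Hence $\lambda=0$ and $\mathcal S=\{\mu_1,\dots,\mu_q\}$.

Near $\mu_i$, we have

$$\|A_v^*m\|\le C\langle m,|v-v_i|^2\rangle^{1/2}+C\|m-\mu_i\|_{H^{2-n}}.$$

Away from $\mathcal S$, the function $\Lambda$ is bounded below by a positive constant and $\|A_v^*m\|$ is bounded. This proves (D). The first part of Step 1 in the proof of Theorem 6.1, which uses only (D), identifies $u_{\mu_i}$. ∎

**Theorem 8.2.** *On $M=\mathbb R/\mathbb Z$ there are constants $b,R$ and a potential $\mathcal F$ satisfying (A), with $L=\frac12(v-b)^2$, such that the following holds for all $Y$ and $Z$. For $\beta=1$, optimal solutions satisfy the turnpike estimate (6.1). For every $\beta\in(0,1)$, they oscillate as in Theorem 7.1(i).*

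*Proof.* Let $r=\epsilon(\cos2\pi x+\cos4\pi x)$. Since $\int r=\int rr'=0$,

$$\int\frac r{1+r'}=\int r\,r'^2+O(\epsilon^4)=3\pi^2\epsilon^3+O(\epsilon^4).$$

Fix $\epsilon>0$ so small that this number is positive and $|r'|<1$. Put

$$\mu_1=1+r',\qquad\gamma=b\Big/\!\int\mu_1^{-1},\qquad v_1=(\log\mu_1)'+\gamma/\mu_1.$$

The flux $\mu_1v_1-\mu_1'$ is constant, so $\mu_1$ is invariant for $v_1$. Since $\int v_1=b$, we can write $v_1=b-u_1'$ with $u_1$ periodic. Put $u_2=0$, so that $\mu_2=1$. Then

$$\Theta=-\int r'u_1=-\int rv_1=\int r'\log(1+r')-\gamma\int\frac r{1+r'} .$$

This is negative for large $b$. Apply Lemma 8.1, then (6.1) and Theorem 7.1. ∎

For $b\le0$ the same construction has $\Theta>0$, so Theorems 6.1 and 8.1 apply for $\beta$ near 1.

We finish with an example in which $\mathcal S$ is a continuum. Let $M$ be the unit sphere of a Euclidean space. For $\xi\in M$, let $\mu_\xi$ have density proportional to $e^{\xi\cdot x}$. Its mean is $\alpha\xi$ for a constant $\alpha\in(0,1)$. Write $\bar m=\int x\,dm$ and $U_m(x)=-\bar m\cdot x/\alpha$. Take $L=|v|^2/2$, $R$ large, and

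$$\mathcal F(m)=\langle m,\tfrac12|\nabla U_m|^2-\Delta U_m\rangle+(|\bar m|^2-\alpha^2)^2.$$

Then

$$\mathcal G(m)=\tfrac12\langle m,|\nabla\log m+\nabla U_m|^2\rangle+(|\bar m|^2-\alpha^2)^2.$$

Therefore $\mathcal S=\{\mu_\xi:\xi\in M\}$, and $\mathrm{KL}(\mu_\xi|\mu_{\xi'})=\frac\alpha2|\xi-\xi'|^2$.

Take $Y=\mu_{\xi_0}$ and $Z(x)=-\xi_1\cdot x$. Extend a curve $\xi:(0,1)\to M$ by $\xi_0$ on the left and by $\xi_1$ on the right. Formula (5.1) becomes

$$\mathcal E=\text{const}+\frac{\alpha\beta}{2\Gamma(1-\beta)}\iint\frac{|\xi(s)-\xi(r)|^2}{(s-r)^{1+\beta}}\,dr\,ds,$$

where the integral is over pairs $r<s$ with at least one point in $(0,1)$.

By Theorems 5.1 and 4.1, optimal solutions accumulate at minimizing $\beta/2$-harmonic maps into the sphere, a class of maps studied in [MSY]. A constant curve is critical only if $k(s)\xi_0+k(1-s)\xi_1$ is parallel to it for all $s$. If $\xi_0\ne\pm\xi_1$ this is impossible, so no single stationary state describes the limit.
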